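# Approximating Least Class-Wide Post-Regions using Phase Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A post-region bounds the states that a hybrid active object passes through before its next process runs. Known analyses derive post-regions from the self-calls and guards of a class, and we ask how precise such an analysis can be. For classes without blocking statements, we identify the least post-region that is common to all methods and follows from the skeleton of self-calls alone. It is a Boolean combination of guards and deadlines. Our main result is that these deadlines are computable to any precision if the durations in the skeleton are real algebraic constants. No bound on time or on the number of pending processes is needed, and the deadlines may be discontinuous in the durations. The proof shows that every bound above the deadline of a purely timed skeleton has a finite certificate, consisting of one polyhedral set of phases per method. The slack is necessary: validity of an exact bound is undecidable already for the two durations 1 and α, for each irrational α between 0 and 1.

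## 1 Introduction

Modular verification of hybrid active objects rests on *post-regions* (Kamburjan 2021, 2023). A method has to keep the physical state safe only until the next process of the same object is sure to run. Its post-region describes the states passed in the meantime, and the smaller the region, the weaker the proof obligation. Kamburjan (2023) reads three regions of increasing precision off the self-calls and guards of a class, and shows that sound regions can be conjoined. This raises a question that, to our knowledge, has not been asked: what is the most precise region that this information supports, and can it be computed?

**Challenge.** Consider an object with four methods, each of which calls itself periodically. The known analyses bound its idle time by the shortest period. But the executions interleave, and the object may never be idle for that long. In Example 1, the shortest period is about 0.852 and the optimal bound is 3/4, because the *reciprocals* of the periods satisfy a linear relation. Arbitrarily small changes to the periods raise the optimal bound above 0.85.

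Thus we cannot round the durations, and simulation only gives lower bounds. In general, methods also branch and make several calls. The pool of pending processes is then unbounded, and it is not apparent which frequencies govern its behavior.

**Phase Certificates.** We certify an upper bound by attaching to each method a set of *phases*, that is, positions of finitely many auxiliary periodic clocks. The set promises that, for these phases, the method or one of its descendants runs close to a given instant. Each method must pass its promise on to one of its calls, whichever branch it takes.

The key step is geometric: every closed family of such promises lies inside an arbitrarily close *polyhedral* one. We never have to determine the frequencies of the clocks. They become existentially quantified variables in a formula of real arithmetic.

**Contributions.**

1. For classes without blocking statements, we characterize the least class-wide post-region that is valid for a given call skeleton (Theorem 3).
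2. For timed skeletons with arbitrary positive real durations, phase certificates are complete for all bounds strictly above the deadline (Theorem 1).
3. For real algebraic durations, the least region is computable to any precision, also in the presence of differential guards (Theorems 2 and 4). This is our main result.

We complement this by showing that exact bounds are undecidable for two incommensurable durations, and EXPSPACE-complete for timed skeletons with rational durations (Theorem 5).

**Structure.** Sec. 2 recalls post-regions. Sec. 3 develops certificates for the simple model of timed skeletons, and Sec. 4 applies them to hybrid active objects. Sec. 5 discusses related work and Sec. 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries: Post-Regions

We use the following features of the language HABS (Kamburjan 2023).

- An object runs one process at a time. A self-call `this!m()` adds a process to its pool.
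- With the leading guard `await duration(d)`, this process becomes schedulable $d$ time units after the call. With `await diff g`, it is schedulable whenever $g$ holds.
- The choice among schedulable processes is non-deterministic, and time advances only if no step is possible. The physical fields then follow an ODE.
- Statements take no time, except for the *blocking* statements `get` and `duration`.

We read the type `Real` as $\mathbb R$. A guard $g$ is a positive Boolean combination of weak inequalities between continuous terms. Its *weak negation* $\tilde\neg g$ reverses the inequalities and swaps $\wedge$ and $\vee$. It defines a closed set and is implied by $\neg g$.

A *suspension-subtrace* is the evolution of an object, for a positive time, from the moment a process terminates or suspends until the next process is scheduled. It includes the state reached at that moment, and a clock $\mathtt t$ measures the time since its start. Every execution of a method past its leading guard ends such a subtrace.

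A post-region is *sound* for a method, a suspension point or the constructor if it holds along all suspension-subtraces that start there, in every program containing the class. A *class-wide* post-region is a single condition used at all of these points.

We rely on three classical facts.

- **F1** (Tarski 1951). The first-order theory of the ordered field of reals is decidable, also with real algebraic constants.
- **F2** (Kronecker). If the coordinates of $\omega\in\mathbb R^k$ are rationally independent, then every half-line parallel to $\omega$ is dense modulo $\mathbb Z^k$.
- **F3** (Fréchet 1941, with Bohr's approximation theorem; see Fink 1974). Let $f:[0,\infty)\to\mathbb R$ be bounded and continuous, and let its translates $f(c+\cdot)$, $c\ge0$, be totally bounded in the supremum norm. Then for each $\varepsilon>0$ there is a real-valued finite sum $p(c)=\sum_j a_je^{2\pi i\lambda_jc}$, with real $\lambda_j$, such that $|f(c)-p(c)|\le\varepsilon$ for all large $c$.

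## 3 Deadlines of Timed Skeletons

We first study call structure in isolation and return to classes in Sec. 4.

### 3.1 Skeletons

**Definition 1 (Skeleton).** A *skeleton* has a finite non-empty set $M$ of methods. Each method $m$ is either *timed*, with a duration $d_m>0$, or *triggered*. Each $v\in V=M\cup\{\mathsf{init}\}$ has a body
$$\varphi ::= \mathsf{skip}\mid m\mid \varphi;\varphi\mid\varphi\oplus\varphi\qquad(m\in M).$$
The *alternatives* of a body are the multisets of calls obtained by choosing one side of each $\oplus$. We write $\mathrm{Alt}(v)$ for the alternatives of the body of $v$. A skeleton is *timed* if all its methods are.

**Definition 2 (Histories, Deadlines).** A *history* is a finite labeled tree whose nodes are either *executed* at some time or *pending*, subject to the following conditions.

- The root is labeled $\mathsf{init}$ and executed at time 0. Pending nodes are leaves.
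- The children of an executed node labeled $v$ form an alternative of $v$.
- Let a node be executed at time $x$. A timed child $m$ is *due* at $x+d_m$ and can be executed only then. A triggered child can be executed at any time $\ge x$.

A history is *idle on* $(a,b)$, for $0\le a<b$, if no node is executed after $a$ and no pending node is due before $b$. For a set $Q$ of triggered methods, the *deadline* $\tau_Q$ is the supremum of $b-a$ over all histories that are idle on $(a,b)$ and whose pending triggered methods all lie in $Q$. The empty supremum is $-\infty$.

For the rest of this section the skeleton is timed. We write $\tau=\tau_\emptyset$, $D=\max_m d_m$ and $d_{\min}=\min_m d_m$.

A *run of $v$* is a possibly infinite tree as above, with root $v$, in which every node is executed. It has finitely many nodes up to any given time. Histories extend to runs, and runs can be cut off to give histories. So $\tau$ is the supremum of the lengths of open intervals in $[0,\infty)$ that are free of executions in some run of $\mathsf{init}$.

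**Example 1.** Let $f_{1,2}=1\pm\sqrt2/10$, $f_{3,4}=1\pm\sqrt3/10$ and $p_i=1/f_i$, and consider this class.

```
class Sampler(){
  physical{ ... }
  { this!m1(); this!m2(); this!m3(); this!start(); }
  Unit m1(){ await duration(p1); ...; this!m1(); }  // m2, m3, m4 likewise
  Unit start(){ await duration(p4/2); ...; this!m4(); }
}
```

The structurally controlled region of Kamburjan (2023) is $\mathtt t\le p_3\approx0.852$. We claim that the skeleton has deadline $3/4$.

Let $x_1,\dots,x_4$ be the fractional parts of $f_1c$, $f_2c$, $f_3c$ and $f_4c+\frac12$. The interval $(c,c+g)$ is free of executions iff $x_i\le1-f_ig$ for all $i$. In that case $x_1+x_2$ and $x_3+x_4$ both lie in $[0,2-2g]$. Their difference is $\frac12$ modulo 1, so $g\le3/4$.

For $g<3/4$, the constraints hold on a non-empty open set of triples $(x_1,x_2,x_3)$. This set is visited by F2, because $f_1,f_2,f_3$ are rationally independent.

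If we move all four $f_i$ slightly to make them rationally independent, F2 gives the deadline $\min_ip_i>0.85$. An idle interval is witnessed by a finite history and so survives small changes of the durations. Hence there are also *rational* durations, arbitrarily close to the original ones, with a deadline above $0.85$.

It is convenient to describe idle intervals by their center and radius.

**Definition 3 (Idle Radius).** For $v\in V$ and $c\in\mathbb R$, let $\rho_v(c)$ be the supremum, over the runs of $v$, of the distance from $c$ to the nearest execution time, capped at $D$.

**Lemma 1.** *Each $\rho_v$ is 1-Lipschitz, and $\rho_v(c)=\min(|c|,D)$ for $c\le0$. Reading the empty minimum as $D$, we have*
$$\rho_v(c)=\min\Big(|c|,\ \max_{A\in\mathrm{Alt}(v)}\ \min_{m\in A}\ \rho_m(c-d_m)\Big),\tag{1}$$
*and the term $|c|$ can be dropped for $c\ge D$. Moreover, $\tau=\infty$ iff $\mathsf{init}$ has a finite run, which is decidable. Otherwise $\tau=2\sup_{c\ge0}\rho_{\mathsf{init}}(c)\le D$.*

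*Proof.* The first two claims are immediate. Equation (1) holds because a run consists of a root at time 0, an alternative, and independently chosen runs for the calls in it.

The $v$ that have a finite run form the least set containing every $v$ with an alternative inside the set. This set is computable. A finite run of $\mathsf{init}$ gives $\tau=\infty$.

An infinite run has an execution in every interval $(x,x+D]$ with $x\ge0$, since some node executed by time $x$ has a child executed later. So if all runs are infinite, then $\tau\le D$ and the cap is irrelevant. A free interval of length $2r$ is then the same as a center $c\ge0$ at distance at least $r$ from all executions. ∎

### 3.2 Phase Certificates

A subset of $\mathbb R^k$ is *periodic* if it is invariant under $\mathbb Z^k$. It is *polyhedral* if it has the form $K+\mathbb Z^k$, where $K$ is a finite union of compact convex polytopes. Polyhedral sets are closed under translations and under finite unions and intersections.

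**Definition 4 (Phase Certificate).** Let $\omega\in\mathbb R^k$. For a family $X=(X_v)_{v\in V}$ of subsets of $\mathbb R^k$, put
$$\mathrm{Pre}_v(X)=\bigcap_{A\in\mathrm{Alt}(v)}\ \bigcup_{m\in A}\ (X_m+d_m\omega).$$
The family is *inductive* if $X_v\subseteq\mathrm{Pre}_v(X)$ for all $v$. A *certificate for $r$* consists of $k\ge1$, a vector $\omega\in\mathbb R^k$, a time $T\ge D$ and an inductive family $P$ of polyhedral sets such that:

- **(C1)** $P_{\mathsf{init}}=\mathbb R^k$, and $\rho_{\mathsf{init}}(c)\le r$ for $0\le c\le T$.
- **(C2)** For all $v$ and $c\in[T-D,T]$, if $c\omega\in P_v$ then $\rho_v(c)\le r$.

The coordinates of $\omega$ are the frequencies of the auxiliary clocks. The statement $c\omega\in P_v$ is the promise that every run of $v$ executes something within distance $r$ of time $c$. Inductiveness is one condition per method, and (C1) and (C2) involve only a finite time horizon.

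**Lemma 2 (Soundness).** *If $\tau$ is finite and there is a certificate for $r$, then $\tau\le2r$.*

*Proof.* We extend (C2) to all $c\ge T-D$ by induction on $\lceil(c-T)/d_{\min}\rceil$. Let $c>T$ and $c\omega\in P_v$. Each alternative of $v$ contains some $m$ with $(c-d_m)\omega\in P_m$. By induction $\rho_m(c-d_m)\le r$, so $\rho_v(c)\le r$ by (1). Now apply (C1) and Lemma 1. ∎

A certificate has *size at most $N$* if $k$, $T$, $T/d_{\min}$ and $|\omega|$ are at most $N$, and each $P_v$ is generated by at most $N$ polytopes, each the convex hull of at most $N$ points of norm at most $N$.

**Lemma 3 (Checking).** *For real algebraic durations and real algebraic $r$, it is decidable whether a certificate for $r$ of size at most $N$ exists.*

*Proof.* Quantify existentially over $\omega$, $T$ and the vertices. By periodicity, inclusions need only be tested on $[0,1]^k$. All points whose membership is tested then have norm at most $N+N^2$, so a bounded number of lattice translates is relevant. On $[0,T]$, unfolding (1) at most $N$ times reaches non-positive arguments, so each $\rho_v$ is first-order definable there. Apply F1. ∎

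### 3.3 Completeness

We first show that the idle radius is, in the long run, almost a function of finitely many phases.

**Lemma 4 (Phases).** *For every $\varepsilon>0$ there are a vector $\omega\in\mathbb R^k$ with rationally independent coordinates, continuous $\mathbb Z^k$-periodic functions $U_v:\mathbb R^k\to\mathbb R$, and $T\ge D$, such that $|\rho_v(c)-U_v(c\omega)|\le\varepsilon$ for all $v$ and all $c\ge T-D$.*

*Proof.* Let $c,c'\ge D$, and suppose that $|\rho_v(c+h)-\rho_v(c'+h)|\le\delta$ for all $v$ and all $h\in[-D,0]$. Minima and maxima do not increase differences. So (1) extends this bound to all $h\ge0$, by induction on $\lceil h/d_{\min}\rceil$.

The restrictions of $(\rho_v)_v$ to the windows $[c-D,c]$ are uniformly bounded and 1-Lipschitz, hence totally bounded by Arzelà–Ascoli. Therefore the translates of each $\rho_v$ are totally bounded on $[0,\infty)$, and F3 applies.

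The finitely many frequencies that F3 provides generate a free abelian group. Let $\omega$ be a basis of it, or $\omega=(1)$ if the group is trivial. Each approximating sum then has the form $U_v(c\omega)$. ∎

Lemma 4 will give an inductive family of *closed* sets, which need not have a finite description. We cannot round it outward to a grid, because the added points need not pass on their promise. The next lemma is the core of this work.

**Lemma 5 (Polyhedral Approximation).** *Let the coordinates of $\omega\in\mathbb R^k$ be rationally independent, let $X$ be an inductive family of closed periodic sets, and let $\delta>0$. Then there is an inductive family $P$ of polyhedral sets such that $X_v\subseteq P_v$ and every point of $P_v$ is within distance $\delta$ of $X_v$.*

The proof, in Appendix A.1, thickens $X$ by a small ball and follows a promise from caller to callee. If the promise enters the interior of the thickened set, a polytope can catch it there. Otherwise it stays on the boundary forever, always with the same normal vector.

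Because all steps are parallel to $\omega$ and of bounded length, the closure of such a path meets every line in direction $\omega$. This forces the boundary to contain a flat piece, where a polytope can again catch the promise. Compactness then leaves finitely many polytopes.

**Theorem 1 (Completeness).** *Consider a timed skeleton with arbitrary positive real durations and finite deadline $\tau$. For every $r>\tau/2$ there is a certificate for $r$.*

*Proof.* Let $r_0=\tau/2<D$ and $\varepsilon=(r-r_0)/3$. Take $\omega$, $U$ and $T$ from Lemma 4. Let $X_v$ be the set of points that are, modulo $\mathbb Z^k$, limits of a sequence $c_n\omega$ with $c_n\to\infty$ and $\rho_v(c_n)\le r_0$. It is closed and periodic. By Lemma 1 and F2, $X_{\mathsf{init}}=\mathbb R^k$.

The family $X$ is inductive. Indeed, let $x\in X_v$ be witnessed by $(c_n)$, and let $A\in\mathrm{Alt}(v)$. For $c_n\ge D$, equation (1) and $r_0<D$ give some $m\in A$ with $\rho_m(c_n-d_m)\le r_0$. One $m$ occurs infinitely often, so $x-d_m\omega\in X_m$.

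By continuity, $U_v\le r_0+\varepsilon$ on $X_v$. By uniform continuity, there is $\delta>0$ such that $U_v\le r_0+2\varepsilon$ within distance $\delta$ of $X_v$, for all $v$. Take $P$ from Lemma 5.

Condition (C1) is clear. For (C2), if $c\ge T-D$ and $c\omega\in P_v$, then $\rho_v(c)\le U_v(c\omega)+\varepsilon\le r$. ∎

**Theorem 2 (Timed Deadlines).** *There is an algorithm that takes a timed skeleton with real algebraic durations and a rational $\varepsilon>0$, decides whether $\tau$ is finite and, if so, returns an interval of length $\varepsilon$ that contains $\tau$.*

*Proof.* Finiteness is decidable by Lemma 1. For $N=1,2,\dots$, use (1) and F1 to compute the algebraic number $\ell_N=2\max_{0\le c\le N}\rho_{\mathsf{init}}(c)$. Use Lemma 3 to test for a certificate for $(\ell_N+\varepsilon)/2$ of size at most $N$. If there is one, return $[\ell_N,\ell_N+\varepsilon]$. This is correct by Lemmas 1 and 2.

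By Theorem 1 there is a certificate for $(\tau+\varepsilon/2)/2$, of some size $N_0$. It is also a certificate for every larger value. So the test succeeds as soon as $N\ge N_0$ and $\ell_N\ge\tau-\varepsilon/2$, which eventually holds. ∎

## 4 Least Post-Regions for Hybrid Active Objects

### 4.1 Skeleton Regions

**Definition 5 (Skeleton of a Class).** A class is *non-blocking* if it has no blocking statement and its constructor has no `await`. A method is *trackable* if its only `await` is the leading one, and this is either

- `await duration(d)` with a constant $d>0$, in which case the method is timed, or
- `await diff` $g_m$ with $g_m$ over fields only, in which case it is triggered.

Each non-empty set $M$ of trackable methods gives a skeleton of the class. In the constructor and in the bodies of $M$, we keep sequencing and the calls `this!m()` with $m\in M$. We turn conditionals into $\oplus$ and replace every other statement, including loops, by $\mathsf{skip}$. Skeletons with the same methods, durations and alternatives are identified.

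The class may have further methods, and any method may be called from outside. We now make precise what it means for a region to follow from the skeleton alone.

**Definition 6 (Skeleton Region).** For a state $\sigma$, let $Q(\sigma)$ be the set of triggered methods $m$ with $\sigma\models\tilde\neg g_m$. A *skeleton region* assigns a closed set $R_Q\subseteq[0,\infty)$ to each set $Q$ of triggered methods, and denotes the condition $\mathtt t\in R_{Q(\sigma)}$. It is *valid* for a skeleton if it is a sound class-wide post-region for every non-blocking class with that skeleton.

**Theorem 3 (Least Region).** *A skeleton region is valid iff, for each $Q$, the set $R_Q$ contains all $t$ with $0\le t\le\tau_Q$. Hence the least valid skeleton region is*
$$\Psi^*=\bigvee_Q\Big(\mathtt t\le\tau_Q\ \wedge\bigwedge_{m\in Q}\tilde\neg g_m\Big).$$

The proof is in Appendix A.2. It reads a history off each execution of a class, and conversely builds one class that can replay every history.

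If a tracked method $m$ is called unconditionally by the constructor and by itself, then every history has a pending $m$. So $\Psi^*$ implies $\tilde\neg g_m$ or $\mathtt t\le d_m$, according to the type of $m$. These are the conjuncts of the structurally controlled region.

**Example 2.** Let the constructor call a triggered method `watch` with guard $g$. Let `watch` call a method `cool` of duration 2, which calls `watch` again. Neither method is a controller. For a further method without self-calls, all three generators of Kamburjan (2023) therefore give $\mathsf{true}$. Here $\tau_\emptyset=2$ and $\tau_{\{\mathtt{watch}\}}=\infty$, so $\Psi^*$ is $\mathtt t\le2\vee\tilde\neg g$.

### 4.2 Computing the Least Region

We reduce triggered methods to timed ones by polling. Given a skeleton $S$, a set $Q$ and $\eta>0$, the timed skeleton $S_{Q,\eta}$ is built in two steps. First, replace all calls to methods in $Q$ by $\mathsf{skip}$. Second, give each triggered method $m$ the duration $\eta$, and replace its body $\varphi$ by $m\oplus\varphi$.

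**Lemma 6 (Polling).** *Let $S$ have $n$ triggered methods, and let $\tau'$ be the deadline of $S_{Q,\eta}$. Then $\tau_Q-n\eta\le\tau'\le\max(\tau_Q,\eta)$.*

*Proof.* For the upper bound, take a history of $S_{Q,\eta}$ that is idle on $(a,b)$ with $b-a>\eta$. No formerly triggered node is pending, since it would be due by $a+\eta$. Contract each chain of polling steps to its last node, and restore the calls to $Q$ as pending nodes. The result is a history of $S$ that witnesses $\tau_Q\ge b-a$.

For the lower bound, take a history of $S$ that is idle on $(a,b)$ and whose pending triggered methods lie in $Q$. Make all nodes labeled in $Q$ pending and discard their descendants.

Whenever a triggered node has a proper descendant with the same label, replace its subtree by that of the descendant. This is allowed because a triggered call may wait arbitrarily long. The tree shrinks, and the history stays idle on $(a,b)$. Eventually each branch has at most $n$ triggered nodes.

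Now delete the pending triggered nodes. Replace the waiting time $w$ of each remaining triggered node by $\lfloor w/\eta\rfloor+1$ polling steps. Every node moves later, by at most $n\eta$. If $b-a>n\eta$, we obtain a history of $S_{Q,\eta}$ that is idle on $(a+n\eta,b)$. Otherwise there is nothing to show. ∎

**Theorem 4 (Least Regions are Approximable).** *There is an algorithm that takes a skeleton with real algebraic durations and a rational $\varepsilon>0$. For each $Q$, it decides whether $\tau_Q$ is $-\infty$, finite or $\infty$. In the finite case it returns a rational $b_Q$ with $\tau_Q\le b_Q\le\tau_Q+\varepsilon$.*

*Proof.* Let $R$ be the least set that contains $Q$, all timed methods, and every triggered method with an alternative inside $R$. We claim that $\tau_Q\ne-\infty$ iff $\mathsf{init}$ has an alternative inside $R$.

If it has one, execute the corresponding derivation at time 0, and leave the timed calls and the calls to $Q$ pending. This gives $\tau_Q>0$. Conversely, given a witnessing history, cut each branch at its first node that is timed or in $Q$. This gives such a derivation.

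Now let $\tau_Q>0$. Lemma 6 gives $\tau_Q-n\eta\le\tau'\le\tau_Q+\eta$. In particular, $\tau_Q$ is finite iff $\tau'$ is. In that case, use Theorem 2 to find a rational $u$ with $\tau'\le u\le\tau'+\eta$, and return $b_Q=u+n\eta$. The choice $\eta=\varepsilon/(n+2)$ suffices. ∎

Replacing each finite $\tau_Q$ in $\Psi^*$ by $b_Q$ yields a sound post-region with rational bounds. No valid skeleton region improves any of these bounds by more than $\varepsilon$.

### 4.3 Exact Bounds

For a timed skeleton, Theorem 3 says that $\mathtt t\le b$ is valid iff $\tau\le b$. With algebraic data, Theorem 2 settles this whenever $b\ne\tau$. The remaining case cannot be settled in general.

**Theorem 5 (Exact Bounds).**

1. *Fix an irrational $\alpha\in(0,1)$. The set of timed skeletons with durations in $\{\alpha,1\}$ and $\tau\le\alpha$ is not recursively enumerable.*
2. *Treat $\alpha$ as a symbol. The set of timed skeletons with durations in $\{\alpha,1\}$ that satisfy $\tau\le\alpha$ for all rational $\alpha\in(\frac13,\frac12)$ is not recursively enumerable.*
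3. *For timed skeletons with rational durations and a rational $b$, all in binary, deciding $\tau\le b$ is EXPSPACE-complete.*

The proof is in Appendix A.3. By part 1, no effectively checkable notion of certificate can extend Theorem 1 to $r=\tau/2$. Part 2 shows that the difficulty also arises when all actual durations are rational and one of them is a parameter. Part 3 adapts a result of Jančar et al (2020).

### 4.4 Discussion

**Precision and Robustness.** The region $\Psi^*$ depends only on the skeleton and its guards. A change that preserves these leaves the proof obligations of all other methods untouched. After any other change, the obligations can be kept if the old bounds are confirmed for the new skeleton and the guards are the same.

**Scope.** Optimality is relative to the skeleton and to class-wide regions. Data flow, or knowing which method has just finished, can justify smaller regions. These can be conjoined with $\Psi^*$. We have no bound on the running time of the algorithm, and we have not implemented it.

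## 5 Related Work

**Post-Regions.** Kamburjan (2021, 2023) introduces post-regions and the basic, locally controlled and structurally controlled generators. Kamburjan and Lienhardt (2023) use a type-and-effect system to check that a method is called with a specified frequency, possibly by changing controllers in other objects. These works establish soundness of particular regions. They do not address the optimal region.

**Branching Timed Processes.** For integer durations, a threshold version of (1) is a countdown game (Jurdziński et al 2008). Jančar et al (2020) prove that the variant with an existentially chosen initial counter is EXPSPACE-complete. This is the closest earlier result, and we borrow from it the idea of laying out a computation table along the time axis. Timed skeletons are also close to the one-clock timed basic parallel processes of Clemente et al (2019). Both lines of work use integer constants, for which deadlines are eventually governed by a finite-state recurrence. Theorems 1 and 2 concern durations for which no such recurrence is available.

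**Incommensurable Delays.** Level sets of the idle radius solve monotone Boolean delay equations. Ghil and Mullhaupt (1985) show that Boolean delay equations with incommensurable delays can have aperiodic solutions of growing complexity. Miller (2000) proves undecidability for timed automata with irrational constants. Our lower bound uses neither clock tests nor communication between processes. Its thinning of starting points follows the marker technique of Krieger (1982) and the competing computation zones of Delacourt et al (2011).

**Approximate Verification.** Fränzle (1999) obtains decidability for hybrid systems whose safety survives a perturbation of the dynamics. Example 1 lacks this property, and we relax only the bound to be proved. Values of weighted timed games can be approximated under a divergence condition (Bouyer et al 2015) or a time bound (Vialard and Ouaknine 2026). Our model is different, and our horizon is unbounded.

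Almagor et al (2018) combine Kronecker's theorem with real arithmetic to synthesize invariants for linear loops, where the eigenvalues supply the frequencies. Lemma 4 is an instance of the known almost periodicity of compact orbits under non-expansive dynamics (Dafermos and Slemrod 1973). Inequality (2) in the appendix is the exterior-ball inequality familiar from Federer (1959). We know of no earlier form of Lemma 5.

## 6 Conclusion

The call skeleton of a non-blocking class determines a least class-wide post-region. With real algebraic durations, its deadlines can be computed to any precision, even though they are discontinuous in the durations and exact bounds are undecidable. The reason is that the long-run interplay of timed calls can always be certified, up to arbitrarily small slack, by finitely many clocks and one polyhedral set per method.

**Future Work.** We leave three questions open. The first is to bound the size of certificates. The second is whether the deadline after one particular timed method is approximable, since it involves an exact comparison of execution times. The third is whether Theorem 2 holds uniformly over a compact semialgebraic set of durations.

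## Appendix A Proofs

### A.1 Proof for Lemma 5

Let $s=\delta/2$, let $B$ be the closed Euclidean ball of radius $s$ around 0, and put $W_v=X_v+B$. A *path* is a sequence of pairs $(v_i,x_i)$ with $x_i\in X_{v_i}$, such that $v_{i+1}\in M$ and $x_{i+1}=x_i-d_{v_{i+1}}\omega$.

Call a triple $(v,x,e)$ with $x\in X_v$ and $e\in B$ *tame* if there is a polytope $K\subseteq W_v$ that contains $y+e'$ for all $y\in X_v$ sufficiently close to $x$ and all $e'\in B$ sufficiently close to $e$. Tameness is a relatively open condition and is periodic in $x$. If $x+e$ is interior to $W_v$, then the triple is tame.

**Step 1. For every infinite path and every $e\in B$, some $(v_i,x_i,e)$ is tame.**

Suppose not. Let $Z_v\subseteq X_v$ be the closure of $\{x_i:v_i=v\}+\mathbb Z^k$. No triple $(v,x,e)$ with $x\in Z_v$ is tame, so $x+e$ is not interior to $W_v$. Hence $|x+e-y|\ge s$ for all $y\in X_v$. Taking $y=x$ shows that $|e|=s$. Put $n=e/s$. Expanding the square gives
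$$n\cdot(y-x)\le\frac{|y-x|^2}{2s}\qquad\text{for all }x\in Z_v,\ y\in X_v.\tag{2}$$
If both points lie in $Z_v$, the same bound holds for $|n\cdot(y-x)|$.

The steps of the path have lengths between $d_{\min}|\omega|$ and $D|\omega|$. So the closed periodic set $\bigcup_vZ_v+[0,D]\,\omega$ contains the half-line $x_0-[0,\infty)\,\omega$. By F2 this set is all of $\mathbb R^k$.

Let $\pi$ be the orthogonal projection onto $\omega^\perp$. We have shown that the sets $\pi(Z_v)$ cover $\omega^\perp$. For any $\gamma>0$, each $Z_v$ is a countable union of compact sets of diameter at most $\gamma$. By Baire's theorem, there are $v$ and a compact $C\subseteq Z_v$ of diameter at most $\gamma$ such that $\pi(C)$ has non-empty interior in $\omega^\perp$.

*Case $n\cdot\omega=0$.* Take $\gamma=s$. Then $\pi(C)$ contains a segment in direction $n$ of some length $\ell\in(0,s]$. Choose $N+1$ equally spaced points on it, including its ends, and a preimage in $C$ for each.

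The components of these preimages in direction $\omega/|\omega|$ lie in an interval of length $s$. So for two of the preimages they differ by at most $s/N$. The projections of these two have some distance $a\in[\ell/N,s]$, and (2) gives
$$a\le\frac{a^2+s^2/N^2}{2s}\le\frac a2+\frac{s}{2N^2}.$$
Thus $\ell/N\le s/N^2$, which fails for large $N$.

*Case $n\cdot\omega\ne0$.* Put $\kappa=|n\cdot\omega|$ and take $\gamma=s\kappa^2/(2|\omega|^2)$. Write each point uniquely as $x=p(x)+f(x)\,\omega$ with $p(x)\in n^\perp$. The map $p$ equals $p\circ\pi$ and restricts to a linear isomorphism $\omega^\perp\to n^\perp$. So $p(C)$ contains an open ball $O$ of $n^\perp$.

For two points of $C$, let $\Delta p$ and $\Delta f$ be the differences of their coordinates. We have $|\Delta f|\le\gamma/\kappa$, so (2) gives
$$\kappa|\Delta f|\le\frac{|\Delta p|^2+|\omega|^2|\Delta f|^2}{s}\le\frac{|\Delta p|^2}{s}+\frac\kappa2|\Delta f|.$$
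Hence $|\Delta f|\le2|\Delta p|^2/(s\kappa)$. On $C$, therefore, $f$ is a function of $p$. Its derivative vanishes on $O$, so it is constant there. Consequently $Z_v$ contains an open ball $G$ of an affine hyperplane orthogonal to $n$. (For $k=1$, $G$ is a point.) Let $x$ be the center of $G$.

Every $y\in X_v$ close to $x$ has the form $\bar y+an$ with $\bar y\in G$ and $|a|<2s$. Applying (2) to $\bar y$ and $y$ gives $a\le a^2/(2s)$, so $a\le0$. Also $n\cdot e'\le s$ for every $e'\in B$. So $y+e'$ lies in the half-space
$$H=\{z:n\cdot z\le n\cdot(x+e)\}.$$
Near $x+e$, this half-space coincides with $G+[0,s]\,n$, which is contained in $W_v$. The intersection of $H$ with a small cube centered at $x+e$ therefore shows that $(v,x,e)$ is tame. This is a contradiction.

**Step 2. There are $N\ge1$ and polyhedral sets $K_v\subseteq W_v$ such that, for every path $(v_i,x_i)_{i=0}^N$ and every $e\in B$, we have $x_i+e\in K_{v_i}$ for some $1\le i\le N$.**

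Let $\mathcal X$ be the disjoint union of the compact spaces $X_v/\mathbb Z^k$. The tame triples form an open subset of $\mathcal X\times B$. By second countability, this subset is a union of open sets $O_1,O_2,\dots$ of the following kind. All triples in $O_j$ have the same $v$, and satisfy $x+e\in K^j+\mathbb Z^k$ for one polytope $K^j\subseteq W_v$.

Let $F_N\subseteq\mathcal X^{\mathbb N}\times B$ consist of the pairs $((v_i,x_i)_i,e)$ such that the entries $0,\dots,N$ form a path modulo $\mathbb Z^k$, and no $(v_i,x_i,e)$ with $1\le i\le N$ lies in $O_1\cup\dots\cup O_N$. These sets are compact and decreasing. Their intersection is empty, by Step 1 applied to the path from index 1 on.

So some $F_N$ is empty. Let $K_v$ be the union of those $K^j+\mathbb Z^k$, $j\le N$, that belong to $v$.

**Step 3. Construction of $P$.**

Choose a polyhedral $\Omega_v\supseteq W_v$ within distance $\delta$ of $X_v$, for example the union of the cubes of a fine grid that meet $W_v$. Define an increasing sequence of polyhedral families by
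$$P^0_v=K_v,\qquad P^{j+1}_v=K_v\cup\big(\Omega_v\cap\mathrm{Pre}_v(P^j)\big).$$

We claim that $W_v\subseteq\mathrm{Pre}_v(P^{N-1})$ for all $v$. Otherwise there are $v_0$, $x_0\in X_{v_0}$ and $e\in B$ with $x_0+e\notin\mathrm{Pre}_{v_0}(P^{N-1})$. We extend this to a path.

Suppose that $i<N$ and $x_i+e\notin\mathrm{Pre}_{v_i}(P^{N-1-i})$. Then some alternative $A$ of $v_i$ satisfies $x_i+e-d_m\omega\notin P^{N-1-i}_m$ for all $m\in A$. Since $X$ is inductive, there is $v_{i+1}\in A$ with $x_{i+1}=x_i-d_{v_{i+1}}\omega\in X_{v_{i+1}}$.

The point $x_{i+1}+e$ lies in $\Omega_{v_{i+1}}$ but not in $P^{N-1-i}_{v_{i+1}}$. So it is not in $K_{v_{i+1}}$. If $i+1<N$, it is not in $\mathrm{Pre}_{v_{i+1}}(P^{N-2-i})$ either, and we can continue. The resulting path contradicts Step 2, which proves the claim.

Put $P=P^N$. The claim gives $X_v\subseteq W_v\subseteq P_v\subseteq\Omega_v$. Since $K_v\subseteq W_v$, it also gives $P_v\subseteq\mathrm{Pre}_v(P^{N-1})\subseteq\mathrm{Pre}_v(P)$. ∎

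### A.2 Proof for Theorem 3

The deadline $\tau_Q$ is monotone in $Q$. So $\Psi^*$ is equivalent to $\mathtt t\le\tau_{Q(\sigma)}$, and it suffices to prove the first sentence of the theorem.

**Sufficiency.** Consider a suspension-subtrace from time $a$ to time $b\le\infty$, measured from the creation of the object. Start at the constructor and recursively follow the calls that the skeleton records, ignoring all other processes. The object is never blocked, so timed processes run exactly when they are due. The processes followed up to the start of the subtrace thus form a history.

No pending node is due before $b$. So $b-a\le\tau_{Q_0}$, where $Q_0$ is the set of pending triggered methods. The guard of each $m\in Q_0$ is false during $[a,b)$, since otherwise $m$ would be scheduled. By continuity and closedness, $\tilde\neg g_m$ holds along the whole subtrace. Each of its states $\sigma$ therefore satisfies $Q_0\subseteq Q(\sigma)$ and $\mathtt t\le\tau_{Q_0}\le\tau_{Q(\sigma)}$.

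**Necessity.** We build a class with the given skeleton. Each triggered method $m$ has its own physical field $x_m$, with initial value 0 and derivative 0. Its guard is $x_m\ge1$, and its body starts by resetting $x_m$ to 0. Each $\oplus$ becomes a conditional on its own Boolean field, which is a creation parameter. One untracked method `set` overwrites all these fields.

Take a history that is idle on $(a,b)$ and whose pending triggered methods lie in $Q$. The main block creates the object with the branches chosen at the root. It then treats the other executed nodes in order of time, parents first.

For each node, it waits until the time of that node and calls `set`. This call selects the branches of the node and, if the node is a triggered $m$, puts $x_m=1$. We resolve the scheduling so that `set` runs first and the process of the node runs next. Between the execution times of the history nothing is schedulable, so the history is reproduced.

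Finally, at time $a$, the main block uses `set` to put $x_m=0$ for $m\in Q$ and $x_m=2$ for all other triggered $m$. No process is schedulable before $b$. So `set` has a suspension-subtrace of length at least $b-a$, along which $Q(\sigma)=Q$. Validity forces $[0,b-a]\subseteq R_Q$. Taking the supremum and using that $R_Q$ is closed completes the proof. ∎

### A.3 Proof for Theorem 5

We simulate a Turing machine by a cellular automaton, and the cellular automaton by a skeleton. Throughout, $0<\alpha<1$ and $\beta=1-\alpha$.

**The cellular automaton.** Let $\mathcal M$ be a deterministic machine that starts on cell 0 of a blank tape and never moves left of that cell. We may assume that it returns to cell 0 between any two first visits of new cells.

Initially, each cell of the automaton is either blank or a *wall*. A wall carries a blank tape symbol and a head in the initial state of $\mathcal M$. Each head simulates $\mathcal M$, with its own wall as cell 0.

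A head that is about to move right onto a wall instead becomes an *eraser*. An eraser walks left, blanks the cells it passes, and on reaching its own wall removes that wall and itself. This is a rule $f$ of radius 1.

For a phase $x\in[0,1)$, let cell $i\in\mathbb Z$ initially be a wall iff $x+i\alpha\bmod1$ lies in $Y_0=[0,\alpha)$.

All surviving heads move in lockstep. In the step where $\mathcal M$ first enters cell $j$, a head becomes an eraser iff there is a wall $j$ cells to the right of its own. Erasing takes $j$ further steps, whereas $\mathcal M$ needs at least $2j+1$ further steps to enter cell $j+1$. So erasing is complete before the next such test.

By induction on $j$, the zone used by a head contains no other wall. The zones are therefore disjoint, and every surviving head simulates $\mathcal M$ faithfully. The walls that survive the $j$-th test are those whose phase lies in
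$$Y_j=Y_{j-1}\setminus(Y_{j-1}-j\alpha)\pmod1.$$

If $\mathcal M$ does not halt, no halting head ever appears, for any $\alpha$ and $x$.

Now let $\alpha$ be irrational. Then every $Y_j$ is non-empty. Otherwise, for the first empty $Y_j$, the non-empty set $Y_{j-1}$ would be mapped into itself by the irrational rotation $j\alpha$. It would then be dense in the circle, although it is contained in $[0,\alpha)$. So if $\mathcal M$ halts, a halting head appears for some phase. Shifting the phase, we may assume that it appears in cell 0.

**Signals.** Runs of a body are defined like runs of a method with that body. Let $\mathrm{Sig}(\varphi)$ be the set of $c\ge0$ such that some run of $\varphi$ has no execution in $(c,c+\alpha]$. Runs are locally finite, so $\tau>\alpha$ iff the body of $\mathsf{init}$ has a non-empty signal.

Write $\langle d\rangle\varphi$ for a call to a method with duration $d\ge\alpha$ and body $\varphi$. From the definition,
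$$\begin{aligned}
\mathrm{Sig}(\mathsf{skip})&=[0,\infty), & \mathrm{Sig}(\varphi;\psi)&=\mathrm{Sig}(\varphi)\cap\mathrm{Sig}(\psi),\\
\mathrm{Sig}(\langle d\rangle\varphi)&=[0,d-\alpha)\cup(d+\mathrm{Sig}(\varphi)), & \mathrm{Sig}(\varphi\oplus\psi)&=\mathrm{Sig}(\varphi)\cup\mathrm{Sig}(\psi).
\end{aligned}$$

We use three auxiliary bodies.

- The recursive call $\mathsf z=\langle\alpha\rangle\mathsf z$ has the empty signal.
- The body $\mathsf{pulse}=\langle1\rangle\mathsf z$ has the signal $[0,\beta)$.
- The body $\mathsf{late}=\langle\alpha\rangle^{\lfloor1/\alpha\rfloor}\mathsf{skip}$ has a signal $[\gamma,\infty)$ with $\beta\le\gamma\le1$.

Thus $\langle\alpha\rangle\varphi$ shifts the signal of $\varphi$ by $\alpha$, and $(\langle1\rangle\varphi);\mathsf{late}$ shifts it by 1. By composing these, we get for every $\lambda\in\mathbb N+\mathbb N\alpha$ a body $\lambda\triangleright\varphi$ with signal $\lambda+\mathrm{Sig}(\varphi)$.

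**The skeleton.** Let $C_q^t\subseteq[0,1)$ be the set of phases for which cell 0 has state $q$ at time $t$. Then $C^0_{\mathrm{wall}}=[0,\alpha)$ and $C^0_{\mathrm{blank}}=[\alpha,1)$, and all other $C^0_q$ are empty. Moreover,
$$C_q^{t+1}=\bigcup_{f(p,p',p'')=q}\big(C_p^t+\{\alpha,\alpha-1\}\big)\cap C_{p'}^t\cap\big(C_{p''}^t+\{-\alpha,1-\alpha\}\big).\tag{3}$$

Put $n=\lceil1/\beta\rceil$ and $H=n+n\alpha$. Define
$$\begin{aligned}
\iota_{\mathrm{blank}}&=(H+\alpha)\triangleright\mathsf{pulse},\\
\iota_{\mathrm{wall}}&=\Big(\bigoplus_{0\le i<n}(H+i\beta)\triangleright\mathsf{pulse}\Big);\Big(\bigoplus_{0\le i<n}(H+\alpha-(i+1)\beta)\triangleright\mathsf{pulse}\Big),
\end{aligned}$$
and let $\iota_q=\mathsf z$ for all other states $q$. All these shifts lie in $\mathbb N+\mathbb N\alpha$. Since $[0,n\beta)\cap[\alpha-n\beta,\alpha)=[0,\alpha)$, we have $\mathrm{Sig}(\iota_q)=H+C^0_q$ for every $q$.

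With $L=2+\alpha$, define mutually recursive bodies
$$\psi_q=\iota_q\oplus\bigoplus_{f(p,p',p'')=q}\Big(\big((2+2\alpha)\triangleright\psi_p\oplus(1+2\alpha)\triangleright\psi_p\big);\ L\triangleright\psi_{p'};\ \big(2\triangleright\psi_{p''}\oplus3\triangleright\psi_{p''}\big)\Big).$$
Every recursive occurrence lies under a call, so this is a finite skeleton. The shifts are those of (3), increased by $L$. We claim that
$$\mathrm{Sig}(\psi_q)=\bigcup_{t\ge0}\,(H+tL+C_q^t).$$

The right-hand sides satisfy the equations for the signals. Indeed, the middle factor confines a point to a frame $H+(t+1)L+[0,1)$. Since $L>2$, the other two factors can then refer only to the frame $H+tL+[0,1)$, and (3) applies. All shifts are at least 1, so the equations have only one solution among subsets of $[0,\infty)$. This proves the claim.

Let the body of $\mathsf{init}$ be the $\oplus$ of all $\psi_q$ for which $q$ carries a halting head. Then $\tau>\alpha$ iff a halting head appears for some phase.

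**Part 1.** For irrational $\alpha$, we have shown that $\tau\le\alpha$ iff $\mathcal M$ does not halt. For fixed $\alpha$, the skeleton is computable from $\mathcal M$.

**Part 2.** For all $\alpha\in(\frac13,\frac12)$ we have $\lfloor1/\alpha\rfloor=n=2$, so the symbolic skeleton is the same throughout this interval. If $\mathcal M$ does not halt, then $\tau\le\alpha$ for all these $\alpha$.

If $\mathcal M$ halts, then for an irrational $\alpha$ in the interval some history is idle for longer than $\alpha$. Its finitely many execution times and due times depend continuously on $\alpha$. So the same holds for nearby rational values.

**Part 3.** For hardness, take an exponential-space machine and an input. Build in the input to obtain a machine $\mathcal M$ of polynomial size that uses only the first $2^s$ cells, with $s\ge1$ polynomial, and halts iff the input is accepted.

Put $\alpha=2^{-s}$. The walls are then exactly $2^s$ cells apart, so no head becomes an eraser. Hence $\tau>\alpha$ iff $\mathcal M$ halts.

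Here $n=2$, and only $\mathsf{late}$ has exponential size. We replace it by $u_s$, where $u_0=\langle\alpha\rangle\mathsf{skip}$ and $u_{i+1}=u_i;\langle2^i\alpha\rangle u_i$, with methods shared between the $u_i$. The only run of $u_s$ has the execution times $0,\alpha,2\alpha,\dots,1$, so its signal is $[1,\infty)$. The reduction is now polynomial, and EXPSPACE is closed under complement.

For the upper bound, scale the durations to integers and test whether $\tau=\infty$. If it is not, all gaps between executions have integer endpoints, so $\tau/2$ is the maximum of $\rho_{\mathsf{init}}$ on $\frac12\mathbb N$.

On $\frac12\mathbb Z$, each $\rho_v$ takes values in $\frac12\mathbb Z\cap[0,D]$. For $c\ge D$, equation (1) computes the next vector of values from the preceding $2D$ vectors, by a rule that does not depend on $c$. This window has exponential size, so it repeats after at most doubly exponentially many steps. These steps can be performed and counted in exponential space. ∎
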